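# A Lower Bound for Covering Paths and Postman Tours That Is Tight to Within One Traversal per Edge

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A test plan for a program may require some edges of the flow graph to be exercised, leave others optional, and limit how often each is used. Aho and Lee left open the complexity of minimizing the number of test paths under such bounds. We prove a cut lower bound on this number, and show that the bound can always be attained if every edge may be traversed once more than its limit. The extra traversal cannot be dispensed with. There are graphs on which almost every edge needs it, and without it the minimum is NP-hard to approximate within $m^{1-\varepsilon}$, where $m$ is the number of edges. With it, linear programming yields in polynomial time a sufficient number of paths that is no larger than the original optimum. Our construction of the paths themselves is not shown to take polynomial time. The same results hold for postman tours. As a special case, every Held–Karp solution of an asymmetric traveling-salesman problem admits a spanning closed walk that exceeds the rounded-up solution by at most one on every edge and vertex.

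## 1. Covering Paths, Postman Tours, and Capacity Bounds

Not every branch of a program has to be tested, and some branches can be exercised only a few times. We model this with a directed graph $G$ having $n$ vertices and $m$ edges, a source $s$ that no edge enters, and a sink $t$ that no edge leaves. Loops and parallel edges are allowed. Each edge $e$ has integer bounds $0\le l(e)\le u(e)$, where $u(e)$ may be infinite. The edge is *required* if $l(e)\ge1$ and *optional* otherwise.

Paths may repeat vertices and edges. A family of $s$–$t$ paths, with repetitions allowed, is *covering* if its members together traverse each edge $e$ between $l(e)$ and $u(e)$ times. In a graph with an origin $O$ in place of $s$ and $t$, a *tour* is a closed path from $O$, possibly empty, that obeys the same bounds.

**Problem $CP_1^{(0)}$.** *Minimum-cardinality covering paths.*

Minimize the size of a covering family.

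**Problem $PT_1^{(0)}$.** *Least-repetitious postman tour.*

Minimize the number of times a tour leaves $O$.

Splitting $O$ into $s$ and $t$ shows that these problems are equivalent. Aho and Lee [1987], whose names for them we keep, solve them in time $O(mn)$ when all lower bounds are one. They note that flow methods still apply when the required edges are connected, and they prove that the general minimum-cost forms are NP-complete. The two problems above form the only open entry in their tables.

We determine how far the flow approach extends to this entry. Let $\tau(G)$ be the least size of a covering family, or $\infty$ if there is none. Let $\tau^+(G)$ be the same quantity after every upper bound is raised by one. We define a cut bound $\lambda(G)$ and a linear-programming bound $\lambda^*(G)$, and prove that every $G$ satisfies

$$\tau^+(G)\ \le\ \lambda(G)\ \le\ \lambda^*(G)\ \le\ \tau(G).$$

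The first inequality is the main result. Since $\lambda^*$ is computable in polynomial time, one can efficiently distinguish $\tau\le k$ from $\tau^+>k$. In contrast, distinguishing $\tau=1$ from $\tau>m^{1-\varepsilon}$ is NP-hard, even if all upper bounds equal an arbitrarily large constant. Thus the hardness of finding the number of tests depends entirely on the last unit of capacity.

Hardness with exact bounds is the easy part, and in its basic form it is known. Mannens, Nederlof, Swennenhuis, and Szilágyi [2021] show that the closely related connected-flow problem is NP-complete with two required edges.

For directed graphs, the closest earlier bounds on the extra capacity are multiplicative and assume that every vertex must be visited. An, Kleinberg, and Shmoys [2010] use thin spanning trees to turn a Held–Karp solution into a spanning closed walk with $O(\log n/\log\log n)$ visits per vertex. The thin trees of Anari and Oveis Gharan [2015] reduce this to $(\log\log n)^{O(1)}$, and those of a recent preprint [OpenAI, 2026] reduce it to an unspecified constant. We replace the factor by an additive one, which is optimal, and we allow optional vertices and arbitrary lower bounds. Unlike An, Kleinberg, and Shmoys, we do not construct the walk in polynomial time.

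For spanning walks in undirected graphs, an additive-one theorem was conjectured by Jackson and Wormald [1990] and proved by Hasanvand [2017]. Section 5 extends it to directed graphs.

Three ingredients of the proof have antecedents. Our cut condition strengthens that of Hoffman [1960] with a count of mutually unreachable pieces, as in the Dilworth-type bound of Ntafos and Hakimi [1979]. We alter a circulation by moving one unit of imbalance, as in the worm algorithms of Prokof'ev and Svistunov [2001]. The final count of subtrees resembles those used for minimum-degree trees by Fürer and Raghavachari [1994] and Krishnan and Raghavachari [2001]. The new step is an induction that moves the imbalance while preserving a prescribed branching.

Section 2 gives the cut condition, and Section 3 proves that it suffices with one extra traversal. Sections 4 and 5 specialize the result to covering paths and to bounds on vertices. Section 6 shows that it cannot be improved, and Section 7 treats mixed graphs.

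## 2. The Cut Condition

In this section and the next, $G=(V,E)$ has an origin $O$. A *terminal* is an end of a required edge. The *core* $K$ consists of $O$ and all vertices joined to $O$ by required edges, directions being ignored.

For $W\subseteq V$, let $in(W)$ and $out(W)$ be the sets of edges entering and leaving $W$. An edge is *inside* $W$ if both its ends are in $W$. For a function $f$ on edges and a set $F$ of edges, $f(F)$ is the sum of $f$ over $F$. A *circulation* is a nonnegative function with equal inflow and outflow at every vertex.

A *pocket* of $W$ is a set $Z\subseteq W-K$ such that

i) $Z$ contains a terminal;

ii) no edge goes from $W-Z$ to $Z$; and

iii) no required edge enters $Z$.

Let $\sigma(W)$ be the largest number of pairwise disjoint pockets of $W$. The *cut condition* is

$$l(in(W))+\sigma(W)\ \le\ u(out(W))\qquad\text{for all }W\subseteq V.\tag{1}$$

A *fractional tour* is a real circulation $x$ with $l\le x\le u$ such that $x(in(Z))\ge1$ whenever $Z$ contains a terminal but not $O$. The traversal counts of any tour form a fractional tour.

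**Lemma 2.1.** If $G$ has a fractional tour, then the cut condition holds.

*Proof.* Let $x$ be a fractional tour, and take $\sigma(W)$ disjoint pockets of $W$. Each pocket receives at least one unit of $x$, and by (ii) and (iii) this arrives on optional edges of $in(W)$. Different pockets use different edges. Hence

$$l(in(W))+\sigma(W)\le x(in(W))=x(out(W))\le u(out(W)).\qquad\square$$

**Lemma 2.2.** If the cut condition holds, then every terminal lies in the strongly connected component of $O$.

*Proof.* Suppose that no edge leaves $W$. By (1), no required edge enters $W$, and $W$ has no pocket. In particular, $K$ is either contained in $W$ or disjoint from it.

Let $W$ be the set reachable from a terminal. If $O\notin W$, then $W$ is a pocket of itself, a contradiction. So every terminal reaches $O$.

Now let $W$ be the set reachable from $O$, so that $K\subseteq W$. If $V-W$ contained a terminal, it would be a pocket of $V$. But no edge leaves $V$, so $V$ has no pocket. □

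## 3. Tours with One Extra Traversal

Define $u^+(e)=u(e)$ if the head of $e$ is in $K$, and $u^+(e)=u(e)+1$ otherwise. We show that the cut condition for $u$ gives a tour within $u^+$.

### 3.1. States and Branchings

Fix a vertex $q$ and capacities $c\ge u^+$, each an integer or infinite. A *state* is an integer function $h$ with $l\le h\le c$ such that

i) every terminal is reachable from $K$ along edges on which $h$ is positive; and

ii) for some vertex $p$, adding a new edge $(p,q)$ with one unit of flow makes $h$ a circulation.

The vertex $p$ is determined by $h$, and we say that the *token* is at $p$. When $p=q$, the state is itself a circulation. If $W$ contains $p$ but not $q$, then

$$h(in(W))=h(out(W))+1.\tag{2}$$

It follows that $p$ is reachable from $q$ along positive edges. Adding a unit to an edge $(p,b)$ moves the token to $b$. Removing a unit from an edge $(a,p)$ moves it to $a$.

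A *branching* is a set $B$ of edges with three properties: no edge of $B$ has its head in $K$; no two have the same head; and each lies on a path in $B$ that starts in $K$. The empty set is a branching. A *tip* of $B$ is a vertex that $B$ enters but does not leave. A state *carries* $B$ if it is positive on all edges of $B$.

Let $h$ be a state with its token in $W$. An *escape* of $h$ from $W$ is a state whose token is at a vertex $p'\notin W$, and which differs from $h$ only on edges inside $W\cup\{p'\}$.

### 3.2. The Construction

**Algorithm 1.** *Tour within $u^+$, given the cut condition.*

1. For each required edge $e$, take $l(e)$ copies of a closed path through $O$ and $e$. Let $f$ be the sum of their traversal counts.
2. If $f\le u^+$, replace each edge $e$ by $f(e)$ copies, output an Euler tour of the component containing $O$, and stop.
3. Choose an edge $g=(p,q)$ with $f(g)>u^+(g)$, and decrease $f(g)$ by one. Then set $c(e)=\max\{u^+(e),f(e)\}$ for all $e$.
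4. If $p\ne q$, replace $f$ by an escape of $f$ from $V-\{q\}$.
5. Return to Step 2. □

The difficulty is Step 4. An ordinary augmenting path may remove the only edges connecting some terminal to the core. We therefore build a new connection before removing an old one, and use a branching to hold the part already built. This could obstruct the token, but a branch that enters a set $W$ and has no tip there must leave $W$ again. The extra capacity on its exit pays for its entrance.

**Lemma 3.1.** (Escape). Assume the cut condition. Let $W\subseteq V-\{q\}$, and let $B$ be a branching with no tip in $W$. Every state $h$ that carries $B$ and has its token in $W$ has an escape from $W$ that carries $B$.

*Proof.* We use induction on $|W|$, for all $B$ and $h$ simultaneously. The statement is vacuous for empty $W$. Suppose that it holds for smaller sets but fails for $W$, $B$, and $h$.

Let $\mathcal C$ be the set of states that carry $B$, have their token in $W$, and differ from $h$ only inside $W$. An escape of a member of $\mathcal C$ is also an escape of $h$. Thus no member of $\mathcal C$ has an escape from $W$ carrying $B$. We derive a violation of (1) in six steps.

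*(a) Let $a\in W$, and let $B'\supseteq B$ be a branching with no tip in $W-\{a\}$. If some member of $\mathcal C$ carries $B'$, then some member with its token at $a$ carries $B'$.*

If the token is not already at $a$, apply the induction hypothesis to $W-\{a\}$ and $B'$. The resulting token cannot lie outside $W$, for that would give an escape from $W$. So it is at $a$, and only edges inside $W$ have changed.

Taking $B'=B$, we see that the token can be brought to any vertex of $W$.

*(b) Every edge $e\in out(W)$ has $h(e)=c(e)$.*

Otherwise, bring the token to the tail of $e$ and add a unit to $e$. This is an escape carrying $B$.

For the remaining steps, let $D$ consist of all edges inside $W$ together with all other edges on which $h$ is positive. Every member of $\mathcal C$ is zero off $D$ and positive on those edges of $D$ that are not inside $W$. Let $A$ be the set of vertices reachable from $K$ in $D$. Call an edge $e\in in(W)$ *loose* if $h(e)>l(e)$.

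*(c) Every loose edge $e$ has $h(e)=1$ and $l(e)=0$. Every positive edge of $in(W)$ has its tail in $A$. Moreover, $W\subseteq A$.*

Let $e=(v,w)$ be loose, and suppose that $h(e)\ge2$ or $v\notin A$. Bring the token to $w$ and remove a unit from $e$. In the first case $e$ remains positive. In the second, $e$ lies on no path from $K$ in $D$, and in particular $e\notin B$. In both cases the terminals remain reachable and $B$ is still carried, so we have an escape.

A positive edge that enters $W$ and is not loose is required. Its tail is a terminal and therefore lies in $A$.

Finally, let $a\in W$ and bring the token to $a$. There is then a positive path from $q$ to $a$. This path enters $W$ on an edge whose tail is in $A$, so $a\in A$.

*(d) If $e=(v,w)$ is loose and $e\notin B$, then $w$ is not reachable from $K$ in $D-e$.*

Suppose otherwise. Let $R$ consist of $K$ and the vertices of $B$. Choose a simple path $P$ in $D-e$ from $R$ to $w$ that meets $R$ only in its first vertex. The path may have no edges. For every prefix $P'$ of $P$, the set $B\cup P'$ is a branching, and its only possible tip in $W$ is the last vertex of $P'$.

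We show, one edge at a time, that some member of $\mathcal C$ carries $B\cup P$. Suppose that a member carries $B\cup P'$, and let $(a,b)$ be the next edge of $P$. If this edge is positive, there is nothing to do. Otherwise it is inside $W$. By (a), we can bring the token to $a$ while carrying $B\cup P'$. Since $b\notin K$, the capacity of the edge is at least one. If its flow is still zero, we add a unit to it. The result is a member of $\mathcal C$ carrying the longer prefix.

Now use (a) to bring the token to $w$ while carrying $B\cup P$, and remove the unit from $e$. The vertex $w$ remains reachable from $K$ along $B\cup P$, so all terminals remain reachable. This is an escape carrying $B$, which proves (d).

Extend $B$ to a branching $T\subseteq D$ that reaches all of $A-K$, by repeatedly adding an edge from a reached vertex to an unreached one. By (d), every loose edge belongs to $T$. For a loose edge $e=(v,w)$, let $T_e$ consist of $w$ and its descendants in $T$. Call $e$ *confined* if $T_e\subseteq W$.

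*(e) There are at most $\sigma(W)$ confined edges.*

The sets $T_e$ of distinct confined edges are disjoint. Otherwise one of them would contain the tail of the other edge, and that tail is outside $W$.

Let $e=(v,w)$ be confined. Then $e\notin B$, since following $B$ from $e$ would lead to a tip in $T_e\subseteq W$. Let $Z$ be the set of vertices of $A$ that are not reachable from $K$ in $D-e$. By (d), $w\in Z$. Vertices of $A-T_e$ are reached along $T$ without using $e$, so $Z\subseteq T_e\subseteq W-K$. It suffices to show that $Z$ is a pocket.

By (c), an edge of $D$ entering $Z$ has its tail in $A-Z$. By the definition of $Z$, the only such edge is $e$. The set $D$ includes all edges inside $W$ and all required edges, whereas $e$ is optional and comes from outside $W$. This gives properties (ii) and (iii) of a pocket.

Suppose that $Z$ contains no terminal. Bring the token to $w$. The flow into $Z$ is exactly one, so by (2) the flow out of $Z$ is zero. Hence no positive path from $K$ to a terminal uses $e$. Removing the unit from $e$ gives an escape carrying $B$, a contradiction. Thus $Z$ is a pocket.

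*(f) The set $W$ violates (1).*

Let there be $i$ confined edges and $j$ other loose edges. By (c),

$$h(in(W))=l(in(W))+i+j.$$

From each loose edge that is not confined, follow a path in $T$ that leaves $W$, and mark its first edge in $out(W)$. The $j$ marked edges are distinct. Indeed, walking back along $T$ from a marked edge, the first edge of $in(W)$ that we meet is the loose edge from which it was marked.

The marked edges belong to $T$, so their heads are outside $K$ and they have $c\ge u+1$. By (b),

$$h(out(W))\ge u(out(W))+j.$$

Equation (2) now gives $l(in(W))+i\ge u(out(W))+1$. Since $i\le\sigma(W)$ by (e), this contradicts the cut condition. □

**Theorem 3.1.** If $G$ satisfies the cut condition, then some closed path from $O$ traverses each edge $e$ at least $l(e)$ and at most $u^+(e)$ times.

*Proof.* We verify Algorithm 1. Step 1 is possible by Lemma 2.2. We claim that, at each execution of Step 2, $f$ is a circulation with $f\ge l$ in which every terminal is reachable from $K$ along positive edges. This holds initially.

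Step 3 preserves $f\ge l$. It also preserves reachability: if $q\notin K$, then $g$ remains positive, and if $q\in K$, then $g$ is not needed to reach anything from $K$. So $f$ becomes a state with its token at $p$. Lemma 3.1, with $B$ empty, supplies the escape in Step 4. The token is then at $q$, which proves the claim.

Since the new $f$ is at most $c$, each pass decreases $\sum_e\max\{0,f(e)-u^+(e)\}$. The algorithm therefore stops. At that point the core is connected by positive edges, and every terminal is connected to the core. Thus the component of $O$ contains every required edge, and its Euler tour has the stated bounds. □

When all edges are required and $G$ is connected, we have $K=V$ and $u^+=u$. The theorem then reduces to Hoffman's circulation theorem.

The recursion in Lemma 3.1 may make several calls on sets that are only one vertex smaller. For this reason we obtain no polynomial bound on the running time of Algorithm 1.

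## 4. Covering-Paths and Postman-Tour Problems

Let $G$ again have a source and a sink. For an integer $k\ge0$, form $G_k$ by adding an edge $(t,s)$ with bounds $0$ and $k$, and take $s$ as the origin. Cutting a tour of $G_k$ at the traversals of $(t,s)$ gives a covering family of at most $k$ paths, and conversely.

Let $\lambda(G)$ be the least $k$ for which $G_k$ satisfies the cut condition. Let $\lambda^*(G)$ be the least $k$ for which $G_k$ has a fractional tour. Each is infinite if no such $k$ exists.

**Theorem 4.1.** For every directed graph $G$ with arbitrary edge bounds,

$$\tau^+(G)\le\lambda(G)\le\lambda^*(G)\le\tau(G).$$

The number $\lambda^*(G)$ can be computed in polynomial time.

*Proof.* A tour is a fractional tour, which gives the last inequality. Lemma 2.1 gives the middle one.

For the first, apply Theorem 3.1 to $G_k$, where $k=\lambda(G)$ is finite. The head of $(t,s)$ is in the core, so the bound on this edge is not raised. We obtain at most $k$ paths, which exceed every other upper bound by at most one.

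To compute $\lambda^*$, remove the upper bound on $(t,s)$, minimize $x(t,s)$ over all fractional tours, and round up. This is a linear program of polynomial size. By the max-flow min-cut theorem, the constraints on sets can be replaced by requiring a unit flow of at most $x$ on each edge from $s$ to each other terminal. □

**Corollary 4.1.** There is a polynomial-time algorithm that, given $G$ and $k$, accepts if $\tau(G)\le k$ and rejects if $\tau^+(G)>k$. The same holds for the repetition of postman tours. □

Edges with $u(e)=0$ may be deleted at the outset, so forbidden edges need never be used.

## 5. Problems with Bounds on Vertices

To bound the number of visits to a vertex $v$, replace it by an edge $(v^-,v^+)$. Edges into $v$ now enter $v^-$, and edges out of $v$ leave $v^+$. In a graph split in this way, we take any vertex as origin. We write $x(v)$ for the flow through $v$.

**Theorem 5.1.** Let $x$ be a circulation on a directed graph with at least two vertices, and suppose that $x(in(Z))\ge1$ for every nonempty proper vertex set $Z$. Then there is a spanning closed path that uses only edges with $x>0$, and whose traversal counts satisfy

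$$\lfloor x\rfloor\le f\le\lceil x\rceil+1$$

on every edge and every vertex.

*Proof.* Delete the edges with $x=0$, split every vertex, and set $l=\lfloor x\rfloor$ and $u=\lceil x\rceil$. Each edge $(v^-,v^+)$ is required, because $x(v)\ge1$.

A cut separating some $v^-$ from $v^+$ carries at least one unit in one direction, and hence in both. Every other cut is a cut of the original graph. Thus $x$ is a fractional tour, and Lemma 2.1 and Theorem 3.1 apply. □

The cut condition also gives a purely combinatorial statement. Let $width(H)$ be the largest size of a set of vertices in $H$ none of which is reachable from another. Suppose that a spanning closed path visits each $v$ at most $u(v)$ times. Deleting a nonempty set $X$ breaks it into at most $u(X)$ pieces, so

$$width(G-X)\le u(X)\qquad\text{for every nonempty }X\subseteq V.\tag{3}$$

**Theorem 5.2.** Let $G$ be strongly connected, and let $u$ assign positive integers to its vertices. If (3) holds, then some spanning closed path visits each $v$ at most $u(v)+1$ times.

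*Proof.* We may assume that $G$ has at least two vertices. Split every vertex, giving $(v^-,v^+)$ the bounds $1$ and $u(v)$. Give the other edges the bounds $0$ and $\infty$. By Theorem 3.1, it suffices to verify the cut condition.

Let $W$ be a smallest set violating (1), and put

$$X=\{v: v^-\in W,\ v^+\notin W\},\qquad Y=\{v: v^-\notin W,\ v^+\in W\}.$$

No edge of infinite capacity leaves $W$, so the violation reads $|Y|+\sigma(W)>u(X)$. If $X$ were empty, strong connectivity would make $W$ empty or the whole split graph. Neither set has a pocket or an entering edge. Hence $X\ne\emptyset$.

For $v\in X$, the vertex $v^-$ has a predecessor in $W$. Otherwise, deleting $v^-$ from $W$ would lower the right side of (1) by $u(v)\ge1$ and the left side by at most one, contradicting minimality.

By property (ii), every pocket therefore contains some $w^+$. Indeed, if it contains $v^-$ with $v\in X$, it contains a predecessor of $v^-$. The only other case to consider is a pocket containing $v^-$ with $v^+\in W$, and there we use $v$ itself. Since a pocket containing $w^+$ also contains $w^-$ by (iii), in all cases we can choose a vertex $w\notin X$ with $w^-$ in the pocket.

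Choose such a vertex for each of $\sigma(W)$ disjoint pockets, and add the vertices of $Y$. A path avoiding $X$ that starts in $W$ cannot leave $W$. It therefore cannot reach $y^-$ for $y\in Y$, and it cannot enter a pocket from outside that pocket. Also, no $y^+$ with $y\in Y$ lies in a pocket. So none of the chosen vertices reaches another in $G-X$. This gives $width(G-X)\ge|Y|+\sigma(W)>u(X)$, contrary to (3). □

If every edge has a reverse edge, then $width(G-X)$ is the number of components of $G-X$. In that case Theorem 5.2 gives the result of Hasanvand [2017] that settled the Jackson–Wormald conjecture.

## 6. The Extra Traversal Is Necessary

We first show that attaining the cut bound may require the extra traversal almost everywhere.

**Theorem 6.1.** For all positive integers $d$ and $r$, there is a graph with $d(r+6)+1$ edges such that $\lambda=1$ and $\tau=d$. Every single $s$–$t$ path that meets its lower bounds exceeds at least $(d-1)r$ upper bounds.

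*Proof.* Begin with an edge $(s,z)$. For $i=1,\ldots,d$, add a path $Q_i$ of $r$ optional edges from $a_i$ to $b_i$, each with upper bound one. Also add a vertex $w_i$, a loop at $w_i$ with lower bound one, and the optional edges

$$(z,a_i),\quad (b_i,z),\quad (b_i,w_i),\quad (w_i,a_i),\quad (w_i,t).$$

The edge $(s,z)$ is optional as well. Only the edges of the paths $Q_i$ have finite upper bounds.

A path reaches $w_i$ only through $Q_i$. Unless it then goes directly to $t$, it must traverse $Q_i$ again. Thus one path covering all loops exceeds the bounds along at least $d-1$ of the paths $Q_i$. Within the bounds, $d$ paths are necessary and sufficient.

It remains to verify the cut condition in $G_1$. No required edge crosses a cut, so we must show $\sigma(W)\le u(out(W))$. We may assume that the right side is finite. Take disjoint pockets of $W$, and choose a terminal $w_i$ in each. Then $a_i$ and $t$ are in $W$.

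If $Q_i$ is not inside $W$, charge the pocket to an edge of $Q_i$ leaving $W$. Otherwise $z\in W$, and property (ii) forces the pocket to contain all of $Q_i$ and $z$. At most one pocket is of this kind. It does not contain $s$, so (ii) gives $s\notin W$, and we charge it to $(t,s)$.

The charged edges are distinct, so $\lambda\le1$. Finally, $\lambda\ge\tau^+\ge1$. □

We next show that, unless P = NP, no efficiently computable bound can take the place of $\lambda^*$ when only a few capacities may be raised.

**Theorem 6.2.** Fix $0<\varepsilon<1$ and an integer $U\ge1$. Consider feasible instances of Problem $CP_1^{(0)}$ in which every lower bound is zero or one and every upper bound is $U$. It is NP-hard to distinguish the following cases:

i) one path suffices;

ii) more than $m^{1-\varepsilon}$ paths are needed, even after any $m^{1-\varepsilon}$ of the upper bounds are removed.

The same holds for Problem $PT_1^{(0)}$.

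*Proof.* We reduce from the problem of deciding whether a directed graph $H$ has a Hamiltonian path from $a$ to $b$ [Garey and Johnson, 1979]. We may assume that no edge leaves $b$.

Replace each vertex $v$ of $H$ by a *gate*. It consists of one required edge $(v^-,v^+)$ and $U-1$ parallel required edges $(v^+,v^-)$. Other edges enter the gate at $v^-$ and leave it at $v^+$. The flow on $(v^-,v^+)$ is at least $U-1$ plus the number of entries into the gate. So a covering family that respects the bound on this edge enters and leaves the gate exactly once.

Take $N$ copies of the resulting graph. Add an edge from gate $b$ of each copy to gate $a$ of the next. Add edges from $s$ to every gate and from every gate to $t$. All edges outside the gates are optional. One path per gate gives a covering family, so the instance is feasible. If $H$ has the desired Hamiltonian path, then a single path covers all the copies.

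Suppose that $H$ has no such path, and remove at most $m^{1-\varepsilon}$ upper bounds. Call a copy *intact* if no bound was removed from its gates or from gate $b$ of the preceding copy. At least $N-2m^{1-\varepsilon}$ copies are intact.

Some path must enter each intact copy directly from $s$. Otherwise the copy is entered just once, at gate $a$, and that visit passes through every gate exactly once. This would give a Hamiltonian path of $H$ from $a$, necessarily ending at $b$. Hence at least $N-2m^{1-\varepsilon}$ paths are needed.

We have $m\le Nm_0$, where $m_0$ is linear in the size of $H$. Taking $N=\lceil(4m_0)^{1/\varepsilon}\rceil$ gives $N>3m^{1-\varepsilon}$, and the reduction has polynomial size. Identifying $s$ with $t$ gives the statement for tours. □

## 7. Problems on Mixed Graphs

In a *mixed* graph some edges are undirected, and their bounds apply to the total number of traversals in both directions. We assume that undirected edges have $u\ge1$ and are not incident to $s$ or $t$. With exact bounds, feasibility is NP-complete even when all edges are required [Zaragoza Martínez, 2003]. One extra traversal again makes the number of paths tractable.

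**Theorem 7.1.** For a mixed graph $G$ as above, one can compute in polynomial time a value $k$ with $\tau^+(G)\le k\le\tau(G)$.

*Proof.* Form a directed graph $G'$ by replacing each undirected edge $e$ with two opposite optional edges, each with upper bound $u(e)$. If $e$ is required, also put a loop with both bounds equal to one at one of its ends. A covering family for $G$ yields one for $G'$, so $k=\lambda^*(G')$ is at most $\tau(G)$.

Suppose that $k$ is finite. Apply Theorem 3.1 to $G'_k$, and discard the added loops. Consider an undirected edge $e$ that is required or has been used. Its net flow $\varphi$ satisfies $|\varphi|\le u(e)+1$. Let $N$ be the least integer with the parity of $\varphi$ such that

$$N\ge\max\{|\varphi|,\ l(e),\ 1\}.$$

Then $N\le u(e)+1$. Traverse $e$ exactly $(N+\varphi)/2$ times in one direction and $(N-\varphi)/2$ times in the other.

These changes preserve balance. They also preserve connectivity, since every used edge remains in use and every required edge had an end on the tour. An Euler tour, cut at $(t,s)$, gives at most $k$ paths. □

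## 8. Conclusions

The open entry in the tables of Aho and Lee is NP-hard, but a cut argument determines it up to one traversal per edge. Table 1 collects the results for directed graphs with arbitrary edge bounds.

| RELAXATION OF THE UPPER BOUNDS | NUMBER OF PATHS, COMPARED WITH $\tau$ |
|---|---|
| none | NP-hard to approximate within $m^{1-\varepsilon}$ |
| any $m^{1-\varepsilon}$ bounds removed | NP-hard to approximate within $m^{1-\varepsilon}$ |
| every bound raised by one | $\lambda^*\le\tau$ paths suffice, and $\lambda^*$ is computable in polynomial time |

Table 1. Problems $CP_1^{(0)}$ and $PT_1^{(0)}$.

It remains open whether the paths in the last row can also be constructed in polynomial time.
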